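\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\recc}{recc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}

\title{Tractability of Convex Vector Optimization Problems:\\
Scope and Complexity of the Weighted Sum Criterion}
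\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A criterion of Ulus states that a convex vector optimization problem is self-bounded, and thereby admits polyhedral approximations, exactly when the weights with a bounded weighted sum scalarization form a closed set. The criterion is correct if the upper image has a polyhedral recession cone, but it is not correct in general. We show that it fails for every non-polyhedral recession cone. We then remove the assumption on the recession cone for all multiobjective problems built from polyhedra, bounded convex sets, and univariate, supercoercive or polynomial convex functions, with no constraint qualification. In fact, we determine all building blocks that guarantee a polyhedral recession cone. For convex polynomial problems, this cone is computed exactly in polynomial time, and a tractable problem reduces without error to one with a compact feasible region. Deciding tractability of these problems takes polynomial time for two objectives and is coNP-complete for three.
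\medskip

\noindent
{\bf Keywords:} Vector optimization, polyhedral approximation, recession cone, barrier cone, convex polynomial, computational complexity.
\medskip

\noindent
{\bf MSC 2020 Classification:} 90C29, 90C25, 52A27, 90C60
\end{abstract}

\section{Introduction}\label{sect:intro}

In a convex vector optimization problem (CVOP), a function with values in $\R^q$ is minimized over a convex set in the order given by a cone $C$. The attainable values, together with all values that they dominate, form a convex set whose closure $\cP$ is the \emph{upper image}. The Pareto frontier lies on the boundary of $\cP$.

The solution concept of L\"ohne, Rudloff and Ulus~\cite{cvop} asks for finitely many weak minimizers that place $\cP$ between two nearby polyhedra. For a polyhedral ordering cone and continuous data, this is possible when the feasible region is compact. Ulus~\cite{ulus} studied which of the remaining problems are \emph{tractable} in this sense. She calls a problem \emph{self-bounded} if $\cP\neq\R^q$ lies in a translate of its recession cone $\recc\cP$. Let $W$ be the set of weights for which the weighted sum scalarization is bounded; its closure is always the dual cone $(\recc\cP)^+$. According to~\cite[Proposition 4.12 and Theorem 4.14]{ulus}, a problem with $\cP\ne\R^q$ is self-bounded if and only if $W=(\recc\cP)^+$. We call this the \emph{weighted sum criterion}. According to~\cite[Proposition 3.7]{ulus}, the upper image of a self-bounded problem can be approximated by a polytope plus $\recc\cP$.

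Neither statement holds in this generality. Goossens~\cite{goossens} gave a set in $\R^3$, with the ice cream cone as its recession cone, that contradicts the first; Durea and Stamate~\cite[Example 2.7 and Remark 2.19]{durea} have recently drawn attention to it. An example of D\"orfler and L\"ohne~\cite[Example 3.13]{dl} contradicts the second. Both statements become true under the extra assumption that $\recc\cP$ is polyhedral, see~\cite{bair,ney}, \cite[Proposition 2.4]{durea} and~\cite[Corollary 3.14]{dl}. This assumption, however, concerns the unknown upper image and not the data of the problem. The difficulty of verifying it is noted in~\cite{ulus}, where the computation of a polyhedral $\recc\cP$ is left open. Subsequent work approximates the recession cone~\cite{wagner}, studies $W$ through Lagrangian duality and convex projection, including for semidefinite and quadratic problems~\cite{ku}, or changes the error measure~\cite{dkl}.

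Our purpose is to find out for which data the criterion is valid, and how hard it is to apply. We first show that the two counterexamples are instances of a general rule. Both statements fail for \emph{every} non-polyhedral recession cone. Moreover, every problem whose set $W$ is closed but not polyhedral becomes a counterexample to the criterion after two variables are added (Theorem~\ref{thm:cones}).

Next, we show that the extra assumption can be dropped for a large class of problems (Theorem~\ref{thm:main}). Suppose that $C$ is polyhedral. The data may combine arbitrary univariate convex functions, convex polynomials, supercoercive convex functions, polyhedra and bounded convex sets by means of sums, maxima, monotone compositions, affine maps and auxiliary variables. Then $\recc\cP$ is automatically polyhedral, and closedness of $W$, self-boundedness and tractability are equivalent. No constraint qualification is needed. We characterize the admissible building blocks intrinsically, and show that any other convex set produces a non-polyhedral recession cone.

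For convex polynomial data the conclusion is stronger (Theorem~\ref{thm:poly}). The recession cone is obtained exactly by linear programming, which answers the question of~\cite{ulus} for this class. If $W$ is closed, then a compact part of the feasible region and $\recc\cP$ generate $\cP$ without any error. If it is not, then the error of a polyhedral approximation still need only grow like the square root of the distance from the origin. Finally, we locate the number of objectives at which the criterion becomes hard to check. Deciding tractability takes polynomial time for $q=2$ and is coNP-complete for $q\geq3$; under linear constraints, the threshold moves from three to four (Theorem~\ref{thm:complexity}).

Section~\ref{sect:prelim} fixes the notation and lists the results that we quote. Section~\ref{sect:sets} contains the results on convex sets. They are applied to vector optimization in Section~\ref{sect:cvop}, where the four theorems are proved. Section~\ref{sect:concl} closes with some remarks.

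\section{Preliminaries}\label{sect:prelim}

We write $\Int A$, $\ri A$, $\cl A$, $\bd A$, $\aff A$, $\conv A$ and $\recc A$ for the interior, relative interior, closure, boundary, affine hull, convex hull and recession cone of $A\subseteq\R^n$. Cones contain the origin, and $\cone A$ is the convex cone generated by $A$. The dual of a cone $K$ is $K^+=\{w\mid w^Ty\geq0\text{ for all }y\in K\}$. Polyhedra are closed and convex. The closed Euclidean ball with center $a$ and radius $r$ is $B(a,r)$. The recession function of a finite convex function $p$ is $p^\infty(d)=\lim_{t\to\infty}p(u+td)/t$; it does not depend on $u$.

For a nonempty convex set $A$, put
\[
\gamma_A(w):=\inf_{y\in A}w^Ty,\qquad W(A):=\{w\mid\gamma_A(w)>-\infty\}.
\]
We call the convex cone $W(A)$ the \emph{weight cone} of $A$. It is the negative of the barrier cone, and $W(A)=W(\cl A)$.

A \emph{face} of a convex set $A$, closed or not, is a convex subset $F$ that contains every segment of $A$ whose relative interior meets $F$. The set $A$ is a face of itself, and every nonempty face satisfies $F=A\cap\aff F$. We use the following facts, of which the first five are from~\cite{rockafellar}.
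\begin{enumerate}[(F1)]
\item Each point of a convex set lies in the relative interior of exactly one face (Theorem 18.2).
\item If $A$ is nonempty, closed and convex, then $\cl W(A)=(\recc A)^+$ (Corollary 14.2.1).
\item If $F$ is convex and the range of $T(z)=Mz+m$ meets $\ri F$, then $\ri T^{-1}(F)=T^{-1}(\ri F)$ and $W(T^{-1}(F))=M^TW(F)$ (Theorem 6.7, and Theorem 16.3 for an indicator function).
\item A convex set that is a finite union of polyhedra is a polyhedron (Theorem 19.6).
\item If $A$ is nonempty, closed and convex, $M$ is linear and $\recc A\cap\ker M=\{0\}$, then $MA$ is closed and $\recc(MA)=M\recc A$ (Theorem 9.1).
\item A closed convex cone in $\R^n$ is polyhedral if all its images under linear maps to $\R^2$ are closed (Mirkil~\cite{mirkil}).
\end{enumerate}

A set is \emph{semilinear} if it is a finite union of solution sets of finite systems of strict and non-strict affine inequalities. Finite unions, finite intersections, products and affine preimages of semilinear sets are semilinear. So are affine images, by Fourier--Motzkin elimination. By (F4), the closure of a convex semilinear set is a polyhedron.

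\section{On Convex Sets and Their Weight Cones}\label{sect:sets}

We begin by showing that $\gamma_A$ can behave badly on the dual of any non-polyhedral cone, even if $A$ is two-dimensional. Part (b) below is related to Ernst's theorem~\cite{ernst} that continuity of all closed convex functions at a point of their domain forces the domain to be polyhedral there.

\begin{proposition}\label{prop:planar}
Let $K\subseteq\R^q$ be a closed convex cone that is not polyhedral, let $c\in\Int K$, and let $\Lambda:=\{w\in K^+\mid w^Tc=1\}$. There are sets $A_0,A_1\subseteq\R^q$, each a linear image of a nonempty closed convex subset of $\R^2$, such that $K^+\subseteq W(A_0)\cap W(A_1)$ and the following hold.
\begin{enumerate}[(a)]
\item $\gamma_{A_1}$ is not bounded from below on $\Lambda$.
\item $A_0\subseteq K-c$, and there is a sequence $w^k\to\bar w$ in $\Lambda$ with $\gamma_{A_0}(w^k)\leq-1$ and $\gamma_{A_0}(\bar w)=0$.
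\end{enumerate}
\end{proposition}

\begin{proof}
The cone $K^+$ is not polyhedral and has the compact base $\Lambda$. By (F6), it has a linear image $G\subseteq\R^2$ that is not closed. A point $v\in\cl G\setminus G$ is a nonzero boundary point of the convex cone $\cl G$. We can therefore choose coordinates in which $G\subseteq\{\xi\mid\xi_1\geq0\}$ and $v=(0,-1)$. Write the linear map as $w\mapsto(a^Tw,d^Tw)$. Then
\begin{equation}\label{eq:ad}
a\in K,\qquad d^Tw\geq0\ \text{ if }w\in K^+\text{ and }a^Tw=0,\qquad za+d\notin K\ \text{ for all }z\in\R.
\end{equation}
The second property holds because $v\notin G$. The third holds because $za+d\in K$ would give $z\xi_1+\xi_2\geq0$ on $\cl G$, which fails at $v$.

Fix $i\in\{0,1\}$, let $\omega(t):=(1+t)^{i/2}$, and define
\[
E:=\{(s,t)\in\R^2_+\mid sa+td+\omega(t)c\in K\},\qquad A_i:=\{sa+td\mid(s,t)\in E\}.
\]
The set $E$ is closed and contains the origin. It is convex because $\omega$ is concave and $c\in K$. For fixed $t\geq0$, the relatively open sets $\{w\in\Lambda\mid sa^Tw+td^Tw+\omega(t)>0\}$ increase with $s\geq 0$, and they cover $\Lambda$ by~\eqref{eq:ad}. Thus one of them equals $\Lambda$, and $h(t):=\min\{s\mid(s,t)\in E\}$ is well defined. Moreover,
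\begin{equation}\label{eq:superlinear}
h(t)/t\to\infty\quad\text{as }t\to\infty.
\end{equation}
Otherwise, dividing $h(t)a+td+\omega(t)c\in K$ by $t$ and passing to the limit along a suitable sequence would give $za+d\in K$ for some $z$.

Let $w\in K^+$. If $a^Tw=0$, then $\gamma_{A_i}(w)=0$ by~\eqref{eq:ad}. If $a^Tw>0$, then $h(t)a^Tw+td^Tw$ is bounded from below on $t\geq0$, by~\eqref{eq:superlinear} and $h\geq0$. Hence $K^+\subseteq W(A_i)$.

For large $k\in\N$ we have $h(k)>0$, so $h(k)a+kd+\omega(k)c\in\bd K$ by minimality of $h(k)$. Consequently, some $w^k\in\Lambda$ satisfies
\[
\gamma_{A_i}(w^k)\leq h(k)a^Tw^k+kd^Tw^k=-\omega(k).
\]
For $i=1$ this proves (a). For $i=0$, divide the equality by $h(k)$ to get $a^Tw^k\to0$. Every cluster point $\bar w$ of $(w^k)$ then has $\gamma_{A_0}(\bar w)=0$. The inclusion $A_0\subseteq K-c$ holds by the definition of $E$.
\end{proof}

Polyhedrality of the recession cone is not preserved by projections. For instance, $\{(y,r)\mid y\in K,\ \norm{y}^2\leq r\}$ has a ray as its recession cone, but projects onto the arbitrary closed convex cone $K$. The next definition gives a property that is preserved.

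\begin{definition}\label{defn:S}
A convex set is \emph{semilinear at infinity} if each of its nonempty faces has a semilinear weight cone. The collection of these sets, in all dimensions, is denoted by $\cS$. A real-valued convex function on a convex set is \emph{of class $\cS$} if its epigraph is in $\cS$.
\end{definition}

In the following proof, passing to a face takes the place of a constraint qualification. This is the idea of facial reduction, due to Borwein and Wolkowicz~\cite{bw}.

\begin{proposition}\label{prop:calculus}
The collection $\cS$ is closed under finite products, affine images and affine preimages. Hence it is also closed under finite intersections and Minkowski sums.
\end{proposition}

\begin{proof}
Let $A,A'\in\cS$ and $T(z)=Mz+m$.

Let $G$ be a nonempty face of $A\times A'$ and $(z,z')\in\ri G$. Take faces $F$ of $A$ and $F'$ of $A'$ with $z\in\ri F$ and $z'\in\ri F'$. Then $F\times F'$ is a face with $(z,z')$ in its relative interior, so it equals $G$ by (F1). Hence $W(G)=W(F)\times W(F')$.

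Let $G$ be a nonempty face of $T(A)$. Then $F:=A\cap T^{-1}(G)$ is a face of $A$ with $T(F)=G$. Hence $W(G)=\{w\mid M^Tw\in W(F)\}$.

Let $G$ be a nonempty face of $T^{-1}(A)$ and $z\in\ri G$. Take the face $F$ of $A$ with $T(z)\in\ri F$. Then $T^{-1}(F)$ is a face of $T^{-1}(A)$, and its relative interior contains $z$ by (F3). So $G=T^{-1}(F)$ by (F1), and $W(G)=M^TW(F)$ by (F3).

In all three cases $W(G)$ is semilinear. Finally, $A\cap A'$ is a linear preimage of $A\times A'$, and $A+A'$ is a linear image of it.
\end{proof}

To include polynomials, we need a standard description of their behavior along lines, compare~\cite{bk,hieu}. For a convex polynomial $p$ on $\R^n$, let
\[
L_p:=\{d\in\R^n\mid\nabla^2p(u)d=0\text{ for all }u\},\qquad\beta_p:=\nabla p(0),
\]
and let $\Pi_p$ be the orthogonal projection onto $L_p^\perp$.

\begin{lemma}\label{lemma:poly}
If $d\in L_p$, then $p(u+d)=p(u)+\beta_p^Td$ for all $u$. If $d\notin L_p$, then $p^\infty(d)=+\infty$. Moreover, there are $\alpha,\alpha'>0$ such that
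\begin{equation}\label{eq:growth}
p(u)\geq\beta_p^Tu+\alpha\norm{\Pi_pu}^2-\alpha'\quad\text{for all }u.
\end{equation}
\end{lemma}

\begin{proof}
For $d\in L_p$, the function $u\mapsto\nabla p(u)^Td$ is constant, which gives the first claim. For $d\notin L_p$, positive semidefiniteness gives a point $u$ with $d^T\nabla^2p(u)d>0$. Then $t\mapsto p(u+td)$ is a convex polynomial of degree at least two, so $p^\infty(d)=+\infty$.

The function $r(u):=p(u)-p(0)-\beta_p^Tu$ is convex and nonnegative, and $r(u)=r(\Pi_pu)$. For a unit vector $d\in L_p^\perp$, the polynomial $r(td)=\sum_{k\geq2}r_k(d)t^k$ is nonzero, and it is nondecreasing for $t\geq0$. All norms on the univariate polynomials of degree at most $\deg p$ are equivalent. So there is $\kappa>0$ such that, for $t\geq1$,
\[
r(td)=\max_{0\leq\lambda\leq1}|r(\lambda td)|\geq\kappa\max_k|r_k(d)|t^k\geq\kappa t^2\max_k|r_k(d)|.
\]
The last maximum has a positive lower bound on the unit sphere of $L_p^\perp$, by compactness. This proves~\eqref{eq:growth}.
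\end{proof}

\begin{proposition}\label{prop:atoms}
Polyhedra, bounded convex sets and convex subsets of $\R^2$ are in $\cS$. The following functions are of class $\cS$:
\begin{enumerate}[(a)]
\item convex functions on an interval;
\item convex functions $\varphi:\R^n\to\R$ that are supercoercive, that is, $\varphi(u)/\norm{u}\to\infty$ as $\norm u\to\infty$;
\item convex polynomials;
\item positive multiples, finite sums and finite maxima of functions of class $\cS$, and the functions obtained from them by an affine substitution;
\item $\psi(\varphi_1,\ldots,\varphi_k)$, where $\psi:\R^k\to\R$ is nondecreasing in each variable and $\psi,\varphi_1,\ldots,\varphi_k$ are of class $\cS$.
\end{enumerate}
Sublevel sets of functions of class $\cS$ are in $\cS$.
\end{proposition}

\begin{proof}
The weight cone of a polyhedron is polyhedral, that of a bounded set is the whole space, and every convex cone in $\R^2$ is semilinear. Each of these three kinds of sets has only faces of the same kind. This proves the first sentence and (a).

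In (b), the cone $W(\epi\varphi)=\{(w,\lambda)\mid\lambda>0\}\cup\{0\}$ is semilinear. A nonempty proper face lies in a supporting hyperplane, whose inner normal $(w,\lambda)$ must have $\lambda>0$. The minimizers of $w^Tu+\lambda\varphi(u)$ form a compact set, so the face is bounded.

In (c), Lemma~\ref{lemma:poly} gives $p(u)=\varphi(\Pi_pu)+\beta_p^Tu$, with $\varphi$ convex and supercoercive on $L_p^\perp$. Thus $\epi p$ is a linear preimage of $\epi\varphi$.

The epigraph in (e) is a projection of the set of all $(u,r_1,\ldots,r_k,r)$ with $\varphi_j(u)\leq r_j$ for all $j$ and $\psi(r_1,\ldots,r_k)\leq r$. It is in $\cS$ by Proposition~\ref{prop:calculus}. Multiples, sums and maxima are cases of (e) in which $\epi\psi$ is a polyhedron. Affine substitutions and sublevel sets correspond to affine preimages of epigraphs.
\end{proof}

For sets given by convex polynomial inequalities, the recession cone of a linear image can be found explicitly. Let $p_i$, $i\in I$, be finitely many convex polynomials, and write $L_i,\beta_i,\Pi_i$ for $L_{p_i},\beta_{p_i},\Pi_{p_i}$. For $J\subseteq I$, put
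\[
S_J:=\{u\mid p_i(u)\leq0\text{ for }i\in J\},\qquad R_J:=\{d\mid d\in L_i\text{ and }\beta_i^Td\leq0\text{ for }i\in J\}.
\]
Assume that $S:=S_I$ is nonempty. Then $R_J=\recc S_J$ by Lemma~\ref{lemma:poly}. Given a linear map $M$, start with $J=I$ and repeat the following step for as long as possible:
\begin{equation}\label{eq:step}
\text{find }d\in R_J\cap\ker M\text{ with }\sum_{i\in J}\beta_i^Td\leq-1,\text{ and delete from $J$ all $i$ with }\beta_i^Td<0.
\end{equation}
This requires at most $|I|+1$ linear programs. Deleting constraints in this way is a known device in scalar optimization, used by Caron and Obuchowska~\cite{caron} and by Belousov and Klatte~\cite{bk}. In particular, the closedness assertion below is known.

\begin{lemma}\label{lemma:elim}
Let $J$ be the final index set.
\begin{enumerate}[(a)]
\item $MS$ is closed and $\recc(MS)=MR_J$.
\item Every bounded subset of $MS$ is the image of a bounded subset of $S$.
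\item There is $\kappa>0$ with $\dist(y,MR_J)\leq\kappa(1+\norm y)^{1/2}$ for all $y\in MS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a step with direction $d$ leads from $J_1$ to $J_2$. If $U\subseteq S_{J_2}$ is bounded, then $U+td\subseteq S_{J_1}$ for large $t$ by Lemma~\ref{lemma:poly}, and $M(U+td)=MU$. Hence $MS=MS_J$, and it suffices to prove (b) for $S_J$.

No further step is possible, so every $d\in N:=R_J\cap\ker M$ has $\beta_i^Td=0$ for all $i\in J$. Thus $N$ is a subspace with $S_J+N=S_J$ and $R_J+N=R_J$. The set $S':=S_J\cap N^\perp$ satisfies $MS'=MS$. Its recession cone $R_J\cap N^\perp$ has the image $MR_J$ and meets $\ker M$ only in the origin. Now (a) follows from (F5).

There is $\kappa_1$ such that $\norm u\leq\kappa_1(1+\norm{Mu})$ on $S'$. Otherwise, normalizing a sequence that violates this bound for $\kappa_1=1,2,\ldots$ would produce a unit vector in $\recc S'\cap\ker M$. This proves (b).

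For $u\in S'$ and $i\in J$, inequality~\eqref{eq:growth} shows that $\beta_i^Tu$ is bounded from above by a constant, and that $\norm{\Pi_iu}=O((1+\norm u)^{1/2})$. By Hoffman's bound~\cite{hoffman}, the distance to the solution set of a fixed consistent linear system is at most a constant times the largest violation. Hence $\dist(u,R_J)=O((1+\norm u)^{1/2})$ on $S'$. Applying $M$ and the bound on $\norm u$ gives (c).
\end{proof}

\section{Convex Vector Optimization}\label{sect:cvop}

\subsection{Problem Setting and Solution Concepts}

Let $C\subseteq\R^q$ be a closed convex pointed cone with nonempty interior, and fix $c\in\Int C$. Write $y\leq_Cy'$ if $y'-y\in C$. We study the problem
\begin{equation}\label{P}
\text{minimize }f(x)\text{ with respect to }\leq_C\text{ subject to }x\in\cX,\tag{P}
\end{equation}
where $\cX\subseteq\R^n$ is nonempty and convex, and $w^Tf$ is convex for all $w\in C^+$. The problem is \emph{multiobjective} if $C=\R^q_+$. A point $\bar x\in\cX$ is a \emph{weak minimizer} if no $x\in\cX$ has $f(x)\in f(\bar x)-\Int C$.

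The upper image is $\cP:=\cl(f(\cX)+C)$. For $w\in C^+$, the weighted sum scalarization has the optimal value $\inf_{x\in\cX}w^Tf(x)=\gamma_\cP(w)$. The weights for which this value is finite form the cone $W:=W(\cP)$. By (F2),
\begin{equation}\label{eq:clW}
\cl W=(\recc\cP)^+.
\end{equation}

\begin{definition}
Problem~\eqref{P} is \emph{self-bounded} if $\cP\neq\R^q$ and $\cP\subseteq y+\recc\cP$ for some $y\in\R^q$. A finite set $\bar\cX\subseteq\cX$ is a \emph{finite $\epsilon$-infimizer} if
\begin{equation}\label{eq:sandwich}
\conv f(\bar\cX)+\recc\cP\subseteq\cP\subseteq\conv f(\bar\cX)+\recc\cP-\epsilon c.
\end{equation}
It is a \emph{finite weak $\epsilon$-solution} if, in addition, it consists of weak minimizers. Problem~\eqref{P} is \emph{tractable} if $\cP\neq\R^q$, $\recc\cP$ is polyhedral, and a finite $\epsilon$-infimizer exists for every $\epsilon>0$.
\end{definition}

These notions follow~\cite[Definitions 4.5 and 5.1]{ulus}. Polyhedrality of $\recc\cP$ is what makes the two approximations in~\eqref{eq:sandwich} polyhedra. If $\cP\subseteq y+\recc\cP$, then $\gamma_\cP(w)\geq w^Ty$ on $(\recc\cP)^+$. Therefore,
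\begin{equation}\label{eq:necessary}
\text{if \eqref{P} is self-bounded, then $\gamma_\cP$ is bounded from below on bounded subsets of $(\recc\cP)^+$.}
\end{equation}

\subsection{Self-Bounded Problems}

The following proposition combines the known positive results~\cite{bair,dl,durea,ney}. We include a short proof.

\begin{proposition}\label{prop:known}
Let $\cP\neq\R^q$ and let $K:=\recc\cP$ be polyhedral. Then the conditions that $W=K^+$, that \eqref{P} is self-bounded, and that \eqref{P} is tractable are equivalent.
\end{proposition}

\begin{proof}
A tractable problem is self-bounded, since a bounded set lies in a translate of the solid cone $K$. A self-bounded problem has $W=K^+$ by~\eqref{eq:clW} and~\eqref{eq:necessary}.

Let $W=K^+=\cone\{w^1,\ldots,w^m\}$ with $c^Tw^j=1$, and let $\epsilon>0$. Assign to $x\in\cX$ the vector of nonnegative integers $\lfloor((w^j)^Tf(x)-\gamma_\cP(w^j))/\epsilon\rfloor$, $j=1,\ldots,m$. By Dickson's lemma, there is a finite set $\bar\cX\subseteq\cX$ such that the vector of each $x\in\cX$ is componentwise at least that of some $\bar x\in\bar\cX$. For this pair, $f(x)\in f(\bar x)+K-\epsilon c$. So the closed set $f(\bar\cX)+K-\epsilon c$ contains $\cP$.
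\end{proof}

Our first theorem shows that no weaker assumption on the recession cone suffices, whatever the ordering cone is.

\begin{theorem}\label{thm:cones}
Let $K$ be a closed convex cone with $C\subseteq K\neq\R^q$. The following are equivalent.
\begin{enumerate}[(i)]
\item $K$ is polyhedral.
\item Every problem with ordering cone $C$ and $W=K^+$ is self-bounded.
\item Every self-bounded problem with ordering cone $C$ and $\recc\cP=K$ has a finite $\epsilon$-infimizer for every $\epsilon>0$.
\end{enumerate}
Moreover, if $K$ is not polyhedral and \eqref{P} is any problem with $W=K^+$, then there are $a,d\in\R^q$ and a closed convex set $E\subseteq\R^2$ such that the problem
\begin{equation}\label{eq:extended}
\text{minimize }f(x)+sa+td\ \text{ with respect to }\leq_C\text{ subject to }x\in\cX,\ (s,t)\in E
\end{equation}
has the same cone $W$ and is not self-bounded.
\end{theorem}

\begin{proof}
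By~\eqref{eq:clW} and Proposition~\ref{prop:known}, (i) implies (ii) and (iii). Suppose that $K$ is not polyhedral, and take $\Lambda,A_0,A_1$ from Proposition~\ref{prop:planar}.

Let \eqref{P} have $W=K^+$; one such problem is to minimize the identity over $K$. Write $A_1=\{sa+td\mid(s,t)\in E\}$. The scalarizations of~\eqref{eq:extended} have the optimal values $\gamma_\cP(w)+\gamma_{A_1}(w)$, which are finite exactly for $w\in K^+$. So the upper image of~\eqref{eq:extended} has the recession cone $K$. On $\Lambda$, the function $\gamma_\cP$ is bounded from above and $\gamma_{A_1}$ is not bounded from below. By~\eqref{eq:necessary}, problem~\eqref{eq:extended} is not self-bounded. This proves the last assertion and shows that (ii) fails.

Now minimize the identity over $A_0+K$. This problem has $W=K^+$ and $\cP\subseteq K-c$, so it is self-bounded with $\recc\cP=K$. If $\bar\cX$ is a finite $\epsilon$-infimizer, then
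\[
-1\geq\gamma_{A_0}(w^k)\geq\min_{y\in\bar\cX}(w^k)^Ty-\epsilon\ \longrightarrow\ \min_{y\in\bar\cX}\bar w^Ty-\epsilon\geq\gamma_{A_0}(\bar w)-\epsilon=-\epsilon.
\]
Hence $\epsilon\geq1$, and (iii) fails.
\end{proof}

We now turn from assumptions on $\recc\cP$ to assumptions on the data. If the ordering cone is not polyhedral, then even an unconstrained quadratic problem can violate the criterion.

\begin{ex}\label{ex:quadratic}
Let $C=\{y\in\R^3\mid y_1+ty_2+t^2y_3\geq0\text{ for all }t\in\R\}$. Its dual cone is generated by $(0,0,1)^T$ and the vectors $w_t=(1,t,t^2)^T$. Take $\cX=\R^2$ and
\[
f(x)=(x_1^2,\ 2x_1x_2+2x_2,\ x_1^2+x_2^2)^T.
\]
The functions $f_3$ and $w_0^Tf$ are convex and nonnegative. For $t\neq0$,
\[
w_t^Tf(x)=(x_1+tx_2+1)^2+(tx_1-t^{-1})^2-1-t^{-2}.
\]
Thus the problem is convex and $W=C^+$. However, $\gamma_\cP(w_t)=-1-t^{-2}\to-\infty$ as $t\to0$. By~\eqref{eq:necessary}, the problem is not self-bounded.
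\end{ex}

From now on, let $C$ be polyhedral, with $C^+=\cone\{z^1,\ldots,z^r\}$. We say that \eqref{P} is \emph{of class $\cS$} if $\cX\in\cS$ and each function $(z^j)^Tf$ is of class $\cS$. In the multiobjective case, it suffices that the objectives and the finitely many constraint functions are obtained by the rules of Proposition~\ref{prop:atoms}. This covers separable convex programs, convex polynomial programs, geometric programs in logarithmic variables, and all mixtures of them.

\begin{theorem}\label{thm:main}
If \eqref{P} is of class $\cS$, then $W$ is semilinear and $\recc\cP$ is polyhedral. If also $\cP\neq\R^q$, then the following are equivalent.
\begin{enumerate}[(i)]
\item $W=(\recc\cP)^+$, that is, $W$ is closed.
\item The weighted sum scalarization is bounded for each of the finitely many extreme directions of $(\recc\cP)^+$.
\item \eqref{P} is self-bounded.
\item Some polyhedron has a finite Hausdorff distance from $\cP$.
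\item \eqref{P} is tractable.
\end{enumerate}
Conversely, let $A$ be any convex set that is not in $\cS$. Then there is a multiobjective problem with linear objectives, whose feasible region is the intersection of $A$ with an affine subspace, such that $\recc\cP$ is not polyhedral.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:calculus}, the set
\begin{equation}\label{eq:graph}
S:=\{(x,y)\mid x\in\cX,\ (z^j)^Tf(x)\leq(z^j)^Ty\text{ for }j=1,\ldots,r\}
\end{equation}
is in $\cS$, and so is its image $f(\cX)+C$ under $\pi(x,y):=y$. Hence $W=W(f(\cX)+C)$ is semilinear. Its closure is polyhedral, and therefore so is $\recc\cP$, by~\eqref{eq:clW}.

Now (i), (iii) and (v) are equivalent by Proposition~\ref{prop:known}. The cone $(\recc\cP)^+\subseteq C^+$ is pointed and $W$ is a convex cone, so (i) and (ii) are equivalent. Clearly (v) implies (iv). Sets at a finite Hausdorff distance have the same weight cone, so (iv) implies (i).

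For the converse, let $F$ be a nonempty face of $A$ such that $V:=W(F)$ is not semilinear. Choose a linear subspace $L$ of the least dimension such that $V\cap L$ is not semilinear. We claim that $D:=\cl(V\cap L)$ is not polyhedral. Indeed, $V\cap L$ is the union of $\ri D$ and the sets $V\cap L'$, where $L'$ runs over the linear spans of the nonempty proper faces of $D$. Each $V\cap L'$ is semilinear by the choice of $L$. If $D$ were polyhedral, this union would be finite and semilinear, a contradiction.

Fix a basis $u^1,\ldots,u^q$ of $L$. Then $D$ is the union of the $2^q$ sets $\cl(V\cap O)$, where $O$ runs over the orthants of this basis. By (F4), one of them is not polyhedral. After changing signs, we may assume that it belongs to $O=\cone\{u^1,\ldots,u^q\}$. Minimize the objectives $f_j(x)=(u^j)^Tx$ over $F=A\cap\aff F$. For this problem, $W=\{w\in\R^q_+\mid\sum_jw_ju^j\in V\}$ is linearly isomorphic to $V\cap O$. By~\eqref{eq:clW}, $\recc\cP$ is not polyhedral.
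\end{proof}

\begin{remark}\label{rem:conic}
Suppose that $A$ is a non-polyhedral closed convex cone. In the last proof we can take $F=A$ and $V=A^+$, so the resulting cone $W$ is closed. By Theorem~\ref{thm:cones}, one further planar constraint gives a counterexample to the criterion. Thus a closed convex cone can be added to the building blocks of Proposition~\ref{prop:atoms} without invalidating the criterion if and only if it is polyhedral. The same holds for the epigraph of a norm.
\end{remark}

\subsection{Convex Polynomial Problems}

We call \eqref{P} \emph{polynomial} if $C$ is polyhedral, $f$ is a polynomial map with all $(z^j)^Tf$ convex on $\R^n$, and $\cX$ is given by finitely many inequalities $g_i(x)\leq0$ with convex polynomials $g_i$. Such a problem is of class $\cS$. The set $S$ in~\eqref{eq:graph} is then given by convex polynomial inequalities $p_i(x,y)\leq0$, $i\in I$, so Lemma~\ref{lemma:elim} applies to it.

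In statements about running time, polynomials are given as lists of monomials with rational coefficients, and the vectors $z^j$ are rational. Convexity and feasibility are assumed and need not be checked. Comparing coefficients in the identity $\nabla^2p_i(u)d=0$ gives a linear system of polynomial size for $L_i$. Hence procedure~\eqref{eq:step} runs in polynomial time for rational $M$.

\begin{theorem}\label{thm:poly}
Let \eqref{P} be polynomial, and let $J$ be the result of procedure~\eqref{eq:step} for $M=\pi$.
\begin{enumerate}[(a)]
\item $\cP=f(\cX)+C$ and $\recc\cP=\pi R_J$. In particular, a representation of $\recc\cP$ as the projection of a polyhedral cone can be computed in polynomial time.
\item If $\cP\neq\R^q$, then $W$ is closed if and only if there is $\rho>0$ with
\begin{equation}\label{eq:compact}
\cP=f(\cX\cap B(0,\rho))+\recc\cP.
\end{equation}
In this case, there are finite weak $\epsilon$-solutions with $O(\epsilon^{-(q-1)/2})$ elements as $\epsilon\to0$.
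\item For every $x^0\in\cX$ there is $\kappa>0$ such that the polyhedron $f(x^0)+\recc\cP\subseteq\cP$ has distance at most $\kappa(1+\norm y)^{1/2}$ from each $y\in\cP$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\pi S=f(\cX)+C$, parts (a) and (c) follow from Lemma~\ref{lemma:elim}(a) and (c). Put $K:=\recc\cP$. If~\eqref{eq:compact} holds, then $W=K^+$ because $f(\cX\cap B(0,\rho))$ is bounded.

Conversely, let $W=K^+=\cone\{w^1,\ldots,w^m\}$, and suppose that~\eqref{eq:compact} fails for every $\rho$. Then for each $k\geq1$ there is
\[
y^k\in\cP\setminus\big(f(\cX\cap B(0,k))+K\big).
\]
Each sequence $((w^j)^Ty^k)_k$ is bounded from below. Along a subsequence, we may assume that it is bounded for $j$ in some set $H$, and tends to $+\infty$ for $j\notin H$. Apply Lemma~\ref{lemma:elim}(b) to the map $M(x,y)=((w^j)^Ty)_{j\in H}$, taken to be zero if $H=\emptyset$. We obtain a bounded sequence $(\bar x^k,\bar y^k)\in S$ with $(w^j)^T\bar y^k=(w^j)^Ty^k$ for $j\in H$. For large $k$, we then have $\|\bar x^k\|\leq k$ and $(w^j)^T(y^k-\bar y^k)\geq0$ for all $j=1,\ldots,m$. Thus $y^k\in\bar y^k+K\subseteq f(\bar x^k)+K$, contrary to the choice of $y^k$.

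For the last assertion of (b), let $D:=\conv f(\cX\cap B(0,\rho))$. This set is compact and $\cP=D+K$. By the theorem of Bronshtein and Ivanov~\cite{bi}, a compact convex subset of $\R^q$ is within Hausdorff distance $\delta$ of a polytope with $O(\delta^{-(q-1)/2})$ vertices. Replacing the vertices by their nearest points in $D$ gives a set $Y\subseteq D$ of this size with $D\subseteq\conv Y+B(0,2\delta)$. Choose $\eta>0$ with $B(c,\eta)\subseteq C$, and take $\delta=\epsilon\eta/2$. Then $\cP\subseteq\conv Y+K-\epsilon c$.

For $y\in Y$, there is a largest $t\geq0$ with $y-tc\in\cP$, because $\cP\neq\R^q$. By (a), some $x^y\in\cX$ has $f(x^y)\leq_Cy-tc$. This point is a weak minimizer, since otherwise $y-tc\in\Int\cP$. As $f(x^y)\leq_Cy$, the points $x^y$ form a finite weak $\epsilon$-solution.
\end{proof}

\begin{remark}
The exponent in (c) cannot be lowered, as $f(x)=(x,x^2)^T$ with $\cX=\R$ and $C=\R^2_+$ shows. Part (b) does not extend to all problems of class $\cS$. The problem with $f(x)=(x,1/x)^T$, $\cX=(0,\infty)$ and $C=\R^2_+$ is tractable, but~\eqref{eq:compact} fails for it.
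\end{remark}

Although $\recc\cP$ is easy to represent, its dual may have exponentially many extreme directions. We show next that this makes the test in Theorem~\ref{thm:main}(ii) hard already for $q=3$. The reduction uses a deformed cube all of whose vertices appear in a planar projection. Cubes with this property are known from Goldfarb~\cite{goldfarb}; ours is built from successive reflections, as in the constructions of Ben-Tal and Nemirovski~\cite{btn} and of Kaibel and Pashkovich~\cite{kp}. Let
\[
C_0:=\cone\{(1,0,1)^T,(1,1,2)^T,(0,0,1)^T\}.
\]

\begin{lemma}\label{lemma:sat}
From a Boolean formula in conjunctive normal form, one can construct in polynomial time two rational linear systems whose solution sets project onto polyhedral cones $K_1,K_2\subseteq\R^3$ with the following properties: $C_0\subseteq K_1\subseteq K_2$; $y_1+y_3>0$ on $K_2\setminus\{0\}$; and $K_1=K_2$ if and only if the formula is unsatisfiable.
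\end{lemma}

\begin{proof}
Let the formula have $\ell$ variables. We may assume that no clause contains both a variable and its negation. For $u\in\R^\ell$ and $0\leq k\leq\ell$, define the linear functions $t_k:=2\sum_{j\leq k}u_j$ and $s_k:=4\sum_{j\leq k}3^ju_j$. Put
\[
Q:=\{u\in\R^\ell\mid0\leq u_k\leq3^k-t_{k-1}\text{ for }k=1,\ldots,\ell\},\qquad\tau(u):=(1,t_\ell,s_\ell)^T.
\]
On $Q$ we have $0\leq t_k\leq2\cdot3^k$ for all $k$, and hence $3^k-t_{k-1}>0$. So $Q$ is a polytope, and at each vertex exactly one inequality of each pair is tight. The vertices are therefore the points $u^\xi$, $\xi\in\{0,1\}^\ell$, defined recursively by $u_k=\xi_k(3^k-t_{k-1})$. From
\[
s_k-t_k^2=s_{k-1}-t_{k-1}^2+4u_k(3^k-t_{k-1}-u_k)
\]
we get $\tau(u^\xi)=(1,\theta_\xi,\theta_\xi^2)^T$, where $\theta_\xi:=t_\ell(u^\xi)$.

The numbers $\theta_\xi$ are distinct. Indeed, $t_k=t_{k-1}<3^k$ if $\xi_k=0$, while $t_k=2\cdot3^k-t_{k-1}>3^k$ if $\xi_k=1$. So $t_k$ determines both $\xi_k$ and $t_{k-1}$.

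For the $j$th clause, let $Q_j$ be the face of $Q$ on which $u_k=0$ for each unnegated variable $k$ of the clause, and $u_k=3^k-t_{k-1}$ for each negated one. Its vertices are the points $u^\xi$ such that $\xi$ violates the clause. Define
\[
K_1:=C_0+\sum_j\cone\tau(Q_j),\qquad K_2:=C_0+\cone\tau(Q).
\]
For a nonempty polytope $Q'=\{u\mid Gu\leq b\}$, we have
\[
\cone\tau(Q')=\{(\lambda,t_\ell(u),s_\ell(u))^T\mid Gu\leq\lambda b,\ \lambda\geq0\}.
\]
This gives systems of polynomial size for both cones. The inclusions are clear, and $y_1+y_3$ is positive on the generators of $C_0$ and on every $\tau(u^\xi)$.

If the formula is unsatisfiable, then each $u^\xi$ lies in some $Q_j$, so $K_1=K_2$. Suppose that $\xi$ satisfies the formula, and consider the linear function $\theta_\xi^2y_1-2\theta_\xi y_2+y_3$. Its values on the generators of $C_0$ are $1+\theta_\xi^2$, $1+(1-\theta_\xi)^2$ and $1$. Its value at $\tau(u^{\xi'})$ is $(\theta_\xi-\theta_{\xi'})^2$. So it is positive on $K_1\setminus\{0\}$, but vanishes at $\tau(u^\xi)\in K_2\setminus\{0\}$. Hence $K_1\neq K_2$.
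\end{proof}

\begin{theorem}\label{thm:complexity}
Deciding whether a polynomial multiobjective problem is tractable, or equivalently self-bounded, is in coNP, also if $q$ is part of the input.
\begin{enumerate}[(a)]
\item The question is decidable in polynomial time for $q=2$. It is coNP-complete for each fixed $q\geq3$, even if one constraint is quadratic and all other data are linear.
\item If all constraints are linear, the question is decidable in polynomial time for $q=3$. It is coNP-complete for each fixed $q\geq4$, even if one objective is quadratic and all others are linear.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $K:=\recc\cP$. By Theorem~\ref{thm:poly}(a), we can compute a rational matrix $G$ with $K=\pi\{d\mid Gd\geq0\}$. Farkas' lemma gives
\begin{equation}\label{eq:dual}
K^+=\{w\mid\pi^Tw=G^T\mu\text{ for some }\mu\geq0\}.
\end{equation}
The case $\cP=\R^q$, that is, $K^+=\{0\}$, is detected by a linear program, and we exclude it. By Theorem~\ref{thm:main}, it remains to decide whether $K^+\subseteq W$.

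For a given rational $w$, membership in $W$ can be tested in polynomial time. Indeed, apply Lemma~\ref{lemma:elim}(a) with $M(x,y)=w^Ty$. Then $w\notin W$ if and only if $-1\in\recc(MS)$, which is a linear feasibility problem.

The cone of all pairs $(w,\mu)$ in~\eqref{eq:dual} is generated by vectors of polynomial encoding length~\cite[Theorem 10.2]{schrijver}. If $K^+\not\subseteq W$, then one of these generators has $w\notin W$, because $W$ is a convex cone. This generator is a certificate of intractability, so the question is in coNP.

For $q=2$, the cone $K^+\subseteq\R^2_+$ is generated by the endpoints of the segment $\{w\in K^+\mid w_1+w_2=1\}$. They are found by two linear programs and tested as above.

Now let $\cX$ be a polyhedron. We claim that each $w\in K^+$ with positive components is in $W$. Let $d\in\recc\cX$ satisfy $(w^Tf)^\infty(d)\leq0$. Then every $f_j^\infty(d)$ is finite. By Lemma~\ref{lemma:poly}, there is $v\in\R^q$ with $f(x+td)=f(x)+tv$ for all $x$ and $t$. We have $v\in K$, so $0\leq w^Tv=(w^Tf)^\infty(d)\leq0$. Thus $w^Tf$ is constant along each direction of recession that it shares with $\cX$. A finite convex function with this property attains its infimum on the polyhedron $\cX$~\cite[Theorem 27.3]{rockafellar}, which proves the claim. For $q=3$, it remains to test the three cones $\{w\in K^+\mid w_j=0\}$. Each of them is handled as in the case $q=2$.

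To prove hardness, take $K_1,K_2$ from Lemma~\ref{lemma:sat} and $c_0:=(2,1,4)^T\in\Int C_0$. Consider the problem
\begin{equation}\label{eq:hard3}
\text{minimize }y\text{ with respect to }\leq_{C_0}\text{ subject to }y\in K_2,\ \ y+\sigma c_0\in K_1,\ \ \sigma^2\leq y_1+y_3,
\end{equation}
where the two memberships are written as linear constraints with auxiliary variables. The feasible vectors $y$ form the set
\[
\cP=\{y\in K_2\mid y+\sqrt{y_1+y_3}\,c_0\in K_1\}.
\]
It is closed, contains the origin and satisfies $\cP+K_1\subseteq\cP$, so it is indeed the upper image. If $td\in\cP$ for all $t>0$, then dividing by $t$ and letting $t\to\infty$ gives $d\in K_1$. Hence $\recc\cP=K_1$.

If $K_1=K_2$, then $\cP=K_1$ and the problem is tractable. Otherwise, take $y^0\in K_2\setminus K_1$. There are $\delta>0$ with $\bar y:=y^0+\delta c_0\in\bd K_1$, and $w\in K_1^+$ with $w^T\bar y=0$ and $w^Tc_0=1$. For any $\sigma>0$, the point
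\[
y:=\lambda\bar y-\sigma c_0=\lambda y^0+(\lambda\delta-\sigma)c_0
\]
is feasible together with $\sigma$ once $\lambda$ is large, because $y^0_1+y^0_3>0$. It has $w^Ty=-\sigma$. So $w\in(\recc\cP)^+\setminus W$, and the problem is not tractable.

For (b), use instead
\begin{equation}\label{eq:hard4}
\text{minimize }(y,\sigma^2)\text{ with respect to }\leq_{C_0\times\R_+}\text{ subject to }y\in K_2,\ \ y+\sigma c_0\in K_1.
\end{equation}
Its upper image is $\{(y,z)\in K_2\times\R_+\mid y+\sqrt z\,c_0\in K_1\}$. As before, the recession cone is $K_1\times\R_+$, and it equals the upper image if $K_1=K_2$. Otherwise, the points constructed above show that the weight $(w,0)$ gives an unbounded scalarization.

Thus each of~\eqref{eq:hard3} and~\eqref{eq:hard4} is tractable exactly when the formula is unsatisfiable. The generators of $C_0$ are linearly independent, so a fixed rational change of coordinates in the objective space makes both problems multiobjective. Larger values of $q$ are reached by appending zero objectives.
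\end{proof}

\section{Concluding Remarks}\label{sect:concl}

Among assumptions on the recession cone alone, polyhedrality is exactly what the weighted sum criterion requires. For problems of class $\cS$ it follows from the form of the data, so that tractability is decided by the boundedness of finitely many scalarizations. For convex polynomial problems, a positive answer also yields an exact reduction to a compact feasible region. Unless $\mathrm{P}=\mathrm{NP}$, this answer cannot always be found in polynomial time once there are three objectives.

The maximality of $\cS$ in Theorem~\ref{thm:main} refers to polyhedrality of the recession cone. For the criterion itself, Remark~\ref{rem:conic} settles which closed cones and norms may be added as building blocks, but we do not claim that every set outside $\cS$ leads to a counterexample. Also, the proof of Theorem~\ref{thm:poly}(b) gives no estimate of the radius $\rho$. A bound in terms of the data would allow algorithms for compact feasible regions to be applied directly whenever $\recc\cP$ is pointed.

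\end{document}
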